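# Posterior Projection Improves the Energy Score under Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting posterior draws onto a convex set that contains the true parameter moves every draw closer to the truth. It also moves the draws closer to one another, which a proper scoring rule penalizes. We ask which effect is larger. For a Gaussian mean with a flat prior and distances measured in the Mahalanobis norm, we prove that projection lowers the expected energy score in every dimension, for every nontrivial closed convex constraint and at every parameter that satisfies it. The guarantee extends to all convex isotropic kernel scores, and it holds for the energy score with exponent $\beta\in(0,2]$ if and only if $\beta\ge1$. Truncation, the fully Bayesian way to impose the constraint, has no such guarantee: it can inflate the expected energy score by a factor approaching $\sqrt2$. We also give a sharp dimension-free lower bound on the gain from projection, an asymptotic version for regular parametric models, and an analogue for the logarithmic score of the predictive density.

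## 1 Introduction

Whether a correct parameter constraint improves inference is an old question in decision theory. For a normal mean, Katz (1961) studied the uniform prior on a half-line. Hartigan (2004) proved that the uniform prior on any closed convex set with non-empty interior gives a posterior mean whose quadratic risk is no larger than that of the unconstrained estimator. Fourdrinier et al. (2011) obtained the corresponding result for predictive densities under Kullback–Leibler loss. These theorems concern the *truncated* posterior, which conditions on the constraint.

A cheaper alternative is to sample from the unconstrained posterior and replace each draw by its nearest feasible point. This *projected* posterior was developed for order and shape constraints by Dunson and Neelon (2003), Lin and Dunson (2014) and Chakraborty and Ghosal (2021), and for inverse problems by Everink et al. (2023). Astfalck et al. (2026) give a general theory. Their Corollary 1 shows that a non-expansive projection lowers the posterior expected distance to any feasible point. Expected distance, however, does not assess uncertainty, since collapsing a posterior to its mean also lowers it. Their first case study additionally reports the energy score, a strictly proper scoring rule, and finds a small improvement from projection that their theory does not address.

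For a distribution $Q$ and independent draws $\theta,\theta'\sim Q$, the energy score at the true value $\theta_0$ is
$$
\mathbb E\|\theta-\theta_0\|-\tfrac12\,\mathbb E\|\theta-\theta'\|,
$$
and smaller values are better. Convex projection decreases both expectations, so the sign of the change is unclear. We ask whether the observed improvement is an instance of a general law.

Nearby results do not settle this. In forecast reconciliation, score optimality has been studied for linear constraints (Panagiotelis et al., 2023; Wickramasuriya, 2024). For nonlinear constraints, Biswas et al. (2026) propose projecting forecast samples, while the error-reduction theorems of Nespoli et al. (2025) and Girolimetto et al. (2025) concern point forecasts. Freyberger and Kappenberg (2026) study when projecting a point estimator does no harm under quadratic loss. Al-Ghattas (2026) shows that tightening a correct constraint can increase that loss. To our knowledge, there is no guarantee under a strictly proper score for a distribution projected onto an arbitrary convex set.

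We provide one. Section 2 gives the main theorem, its converse for energy scores, and the role of the norm. Section 3 extends the guarantee to regular models. Section 4 uses circular cones to show that Hartigan's theorem fails for the energy score and that our bound on the gain is sharp. Section 5 treats Monte Carlo samples and the logarithmic score, and Section 6 concludes. All proofs are collected in Appendix A.

## 2 Scoring the Projected Posterior

### 2.1 Definition

Write $|\cdot|$ for the Euclidean norm and $\|y\|_\Sigma=(y^\top\Sigma^{-1}y)^{1/2}$ for the Mahalanobis norm.

**Assumption 1.** We observe $X\sim\mathcal N(\theta_0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ known and positive definite. The unconstrained posterior is $\Pi(\cdot\mid X)=\mathcal N(X,s\Sigma)$ for some $s>0$.

**Assumption 2.** The constraint set $\tilde\Theta\subseteq\mathbb R^d$ is closed and convex, and $\theta_0\in\tilde\Theta$.

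**Assumption 3.** The projection and the score both use the norm $\|\cdot\|=\|\cdot\|_\Sigma$.

The flat prior gives $s=1$, which is the value meant unless another is stated. Other values arise from raising the likelihood to the power $1/s$. Assumption 1 covers Gaussian linear regression with known variance, with $X$ the least squares estimator. Assumption 2 allows $\tilde\Theta$ to have empty interior. Let $T$ be the nearest-point map onto $\tilde\Theta$. The projected posterior $\tilde\Pi(\cdot\mid X)$ is the image of $\Pi(\cdot\mid X)$ under $T$.

By a *kernel* we mean a finite function, not identically zero, of the form
$$
\rho(r)=b\,r^2+\int_{(0,\infty)}(1-e^{-vr^2})\,\mathrm d\Lambda(v),\qquad r\ge0,
$$
where $b\ge0$ and $\Lambda$ is a positive measure. These are the continuous isotropic functions that vanish at zero and are conditionally negative definite in every dimension (Schoenberg, 1938). The associated score is
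$$
S_\rho(Q,\theta_0)=\mathbb E\rho(\|\theta-\theta_0\|)-\tfrac12\,\mathbb E\rho(\|\theta-\theta'\|),\qquad \theta,\theta'\overset{\rm iid}{\sim}Q .
$$
It is non-negative and proper, and it is strictly proper unless $\rho$ is quadratic (see Gneiting and Raftery, 2007). The *risk* of a posterior is its score averaged over the data at the fixed value $\theta_0$,
$$
R_\rho(\Pi)=\mathbb E_{\theta_0}S_\rho\{\Pi(\cdot\mid X),\theta_0\}.
$$

The kernels $\rho(r)=r^\beta$ with $0<\beta\le2$ give the energy scores, whose risks we write as $R_\beta$. The usual energy score has $\beta=1$. The endpoint $\beta=2$ measures only the squared error of the mean.

Every kernel is smooth and strictly increasing on $(0,\infty)$, and $\rho'(r)/r$ is non-increasing. Hence
$$
\delta_\rho(r,t):=\rho(r)-\rho(t)-\frac{\rho'(r)}{2r}(r^2-t^2)\ \ge\ 0. \tag{1}
$$
For $t\ne r$ the inequality is strict unless $\rho$ is quadratic. For $\rho(r)=r$ we have $\delta_\rho(r,t)=(r-t)^2/(2r)$.

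### 2.2 A simple example

Take $\beta=1$ and $\Sigma=I$. When $d=1$ the score is $\int\{Q((-\infty,v])-1(\theta_0\le v)\}^2\,\mathrm dv$. Projection onto an interval containing $\theta_0$ removes the part of this integral outside the interval, so it cannot hurt on any data set.

This fails when $d=2$. Let $\theta_0=0$, let $\tilde\Theta$ be the first coordinate axis, and let $X=(x,0)$. As $x\to\infty$, the scores of $\Pi$ and $\tilde\Pi$ are respectively
$$
x-\sqrt\pi/2+o(1)\qquad\text{and}\qquad x-1/\sqrt\pi+o(1).
$$
On these misleading data, projection removes spread, gains almost no accuracy, and raises the score by about $0.32$. The risks are nevertheless $R_1(\Pi)=\sqrt\pi/2\approx0.89$ and $R_1(\tilde\Pi)=1/\sqrt\pi\approx0.56$. A general guarantee must therefore use the sampling distribution as well as the geometry of $T$.

### 2.3 Improvement under projection

Our main result is the following.

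**Theorem 1.** *Let Assumptions 1–3 hold with $0<s\le1$, and let $\rho$ be a convex kernel. Then*
$$
R_\rho(\tilde\Pi)\le R_\rho(\Pi).
$$
*The inequality is strict if $\tilde\Theta\ne\mathbb R^d$ and $\rho$ is not quadratic. If $d\ge2$, then moreover*
$$
R_\rho(\Pi)-R_\rho(\tilde\Pi)\ \ge\ \mathbb E\,\delta_\rho\big(\|\theta-\theta_0\|,\|T\theta-\theta_0\|\big), \tag{2}
$$
*where the expectation is over $X$ and $\theta\sim\Pi(\cdot\mid X)$.*

Convex kernels include $r^\beta$ and $(1+r^2)^{\beta/2}-1$ for $1\le\beta\le2$. For $d\geq 2$, the proof describes the action of $T$ along each ray from $\theta_0$ by a positive measure (Lemma 1). This reduces the comparison over all convex sets to a one-parameter family of inequalities for a random Gaussian triangle (Lemma 2). A separate argument handles $d=1$.

Some condition on the kernel is needed.

**Theorem 2.** *Let $\rho$ be a kernel with $\rho'(a)<\rho'(a/2)$ for some $a>0$, as is the case whenever $\rho(r)/r\to0$ as $r\to\infty$. Let Assumptions 1 and 3 hold with $s=1$. For every $d$ and all sufficiently small $\sigma>0$, there is a half-space containing $\theta_0$ for which projection strictly increases the risk under the kernel $\rho(\sigma\,\cdot)$.*

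Thus no bounded kernel, such as the Gaussian or Laplace kernel, carries the guarantee at all bandwidths. Rescaling an energy kernel only multiplies the risk by a constant, so Theorems 1 and 2 classify the energy scores.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $s=1$, and fix $d\ge1$ and $\beta\in(0,2]$. Then $R_\beta(\tilde\Pi)\le R_\beta(\Pi)$ for every closed convex $\tilde\Theta\ni\theta_0$ if and only if $\beta\ge1$.*

Inequality (2) also converts a gain in accuracy into a gain in score.

**Corollary 2.** *Let Assumptions 1–3 hold with $s=1$ and $d\ge2$, and put $u=\mathbb E\|T\theta-\theta_0\|/\mathbb E\|\theta-\theta_0\|$. Then*
$$
R_1(\tilde\Pi)\le\{1-(1-u)^2\}\,R_1(\Pi).
$$

For example, a constraint that halves the expected error of a draw lowers the expected energy score by at least a quarter.

### 2.4 Choosing the norm

For expected distance to decrease, it is enough that the projection and the loss use the same Hilbert norm. For the energy score this is not enough.

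**Proposition 1.** *There exist a $2\times2$ covariance matrix $\Sigma$ and a half-plane $\tilde\Theta\ni\theta_0$ with the following property. If $s=1$ and both the projection and the score use the Euclidean norm, then $R_1(\tilde\Pi)>R_1(\Pi)$.*

Of the two default norms suggested by Astfalck et al. (2026), only the Mahalanobis norm is therefore guaranteed to improve its own energy score.

## 3 Asymptotic Results

The bound in Theorem 1 holds uniformly over constraints, so it transfers to any model with a Gaussian limit. Let $\Pi_n$ be an unconstrained posterior on $\mathbb R^d$ based on $n$ observations, with $d$ fixed. Let $\mathcal I$ be the Fisher information at $\theta_0$, assumed non-singular.

**Assumption 4.** There are estimators $\hat\theta_n$ such that $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1})$ and
$$
\mathbb E_{\theta_0}\big\|\Pi_n-\mathcal N(\hat\theta_n,n^{-1}\mathcal I^{-1})\big\|_{\rm TV}\to0 .
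$$
In addition, $|\sqrt n(\theta-\theta_0)|^\beta$ is uniformly integrable under the joint law of the data and $\theta\sim\Pi_n$.

**Theorem 3.** *Let $1\le\beta\le2$ and let Assumption 4 hold. Project and score in the norm $\|\cdot\|_{\mathcal I^{-1}}$. Then*
$$
\limsup_{n\to\infty}\ \sup_{\tilde\Theta}\ \frac{R_\beta(\tilde\Pi_n)}{R_\beta(\Pi_n)}\le1,
$$
*where the supremum is over all closed convex sets containing $\theta_0$. If $\tilde\Theta$ is fixed, $\theta_0\in\partial\tilde\Theta$ and $\beta<2$, the ratio converges to a limit smaller than one.*

The supremum includes constraints whose boundary lies within $O(n^{-1/2})$ of $\theta_0$, where the projected posterior need not be asymptotically Gaussian.

## 4 Case Studies

In both studies $d\ge2$, $\Sigma=I$ and $\theta_0=0$. The constraint is the circular cone
$$
\tilde\Theta_\phi=\{y:\langle e,y\rangle\ge|y|\cos\phi\},
$$
where $e$ is a unit vector and $0<\phi<\pi/2$.

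### 4.1 Case Study 1: Truncation to a narrow cone

Let $\Pi^{\rm tr}$ be the posterior under the uniform prior on $\tilde\Theta_\phi$. Hartigan's theorem gives $R_2(\Pi^{\rm tr})\le R_2(\Pi)$. This does not extend to any $\beta\in[1,2)$.

**Proposition 2.** *For $1\le\beta<2$,*
$$
\liminf_{\phi\to0}\frac{R_\beta(\Pi^{\rm tr})}{R_\beta(\Pi)}\ \ge\ 2^{1-\beta/2}(1-1/d)^{\beta/2}-d^{-\beta/2}.
$$

For $\beta=1$ the right-hand side exceeds one when $d\ge10$ and tends to $\sqrt2$ as $d\to\infty$. For $d\geq10$ and a sufficiently narrow cone, Theorem 1 and Proposition 2 therefore give
$$
R_1(\tilde\Pi)<R_1(\Pi)<R_1(\Pi^{\rm tr}).
$$
The volume of the cone pushes the truncated posterior a distance of about $\sqrt d$ from the apex, and its narrowness leaves little spread to reflect that error.

### 4.2 Case Study 2: Projection onto a high-dimensional cone

**Proposition 3.** *Fix $s>0$, $\beta\in(0,2]$ and $\phi$. Put $u=\sin\phi$ and $\lambda=\{2s/(1+s)\}^{\beta/2}$. As $d\to\infty$,*
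$$
\frac{\mathbb E|T\theta|}{\mathbb E|\theta|}\to u,\qquad \frac{R_\beta(\tilde\Pi)}{R_\beta(\Pi)}\to\frac{2u^\beta-\lambda u^{2\beta}}{2-\lambda}.
$$

For $s=\beta=1$ the second limit is $1-(1-u)^2$, so Corollary 2 is asymptotically attained for every $u\in(0,1)$.

For $s>1$ we have $1<\lambda<2$, and the choice $u^\beta=1/\lambda$ gives the limit $1/\{\lambda(2-\lambda)\}>1$. Within the family $\mathcal N(X,s\Sigma)$, the flat-prior posterior is thus the most dispersed member for which the guarantee holds in all dimensions.

## 5 Relaxations and Extensions

### 5.1 Finitely many draws

In practice a posterior is often replaced by the empirical distribution of $M$ independent draws. In expectation, this multiplies the spread term of the score by $1-1/M$. The gain from projection becomes
$$
\Big(1-\frac1M\Big)\{R_\rho(\Pi)-R_\rho(\tilde\Pi)\}+\frac1M\,\mathbb E\{\rho(\|\theta-\theta_0\|)-\rho(\|T\theta-\theta_0\|)\}.
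$$
Under the conditions of Theorem 1 both terms are non-negative, so the guarantee holds for every $M$.

### 5.2 The logarithmic score

The projected posterior need not have a Lebesgue density, but its predictive distribution does. Let $X^*\sim\mathcal N(\theta_0,V)$ be an independent future observation, where $V$ is known and positive definite. Let $\varphi_V$ be the $\mathcal N(0,V)$ density, and define
$$
p(x^*\mid X)=\int\varphi_V(x^*-\theta)\,\mathrm d\Pi(\theta\mid X),\qquad \tilde p(x^*\mid X)=\int\varphi_V(x^*-T\theta)\,\mathrm d\Pi(\theta\mid X).
$$

**Theorem 4.** *Let Assumptions 1 and 2 hold with $s=1$, and let $T$ be the projection in the norm $\|\cdot\|_V$. Then*
$$
\mathbb E_{\theta_0}\{-\log\tilde p(X^*\mid X)\}\le\mathbb E_{\theta_0}\{-\log p(X^*\mid X)\}.
$$

This is the counterpart for projection of the result of Fourdrinier et al. (2011), who take both covariances to be multiples of the identity. Here $\Sigma$ and $V$ need not be related, and the norm is set by the future observation.

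## 6 Discussion

In the Gaussian model, and asymptotically in regular models, projection onto a correct convex constraint improves the posterior as a distribution. The accuracy gained outweighs the spread lost. Truncation can fail the same test, so there is a statistical reason to consider projection even when truncation is easy to compute.

The guarantee has limits. It concerns a joint score averaged over the data, and it does not imply coverage of marginal credible intervals. The exact result uses the flat prior. Under the prior $\mathcal N(\theta_0,\Sigma/n_0)$, the posterior covariance is $1+n_0$ times the sampling covariance of the posterior mean, so Proposition 3 with $s=1+n_0$ gives a counterexample in high dimension. Outside the energy family, a gap remains between the sufficient condition of Theorem 1 and the necessary condition from Theorem 2. We also do not know whether Theorem 1 holds for all spherically symmetric errors.

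## References

Al-Ghattas, O. (2026). Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Astfalck, L., Sen, D., Patra, S., Cripps, E. and Dunson, D. (2026). Posterior projection for inference in constrained spaces. arXiv:1812.05741 (first version 2018).

Biswas, A., Zambon, L., Nespoli, L. and Corani, G. (2026). Nonlinear probabilistic forecast reconciliation. arXiv:2604.26668.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Calamai, P. H. and Moré, J. J. (1987). Projected gradient methods for linearly constrained problems. *Math. Program.* 39, 93–116.

Chakraborty, M. and Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. *Electron. J. Stat.* 15, 3478–3503.

Dunson, D. B. and Neelon, B. (2003). Bayesian inference on order-constrained parameters in generalized linear models. *Biometrics* 59, 286–295.

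Everink, J. M., Dong, Y. and Andersen, M. S. (2023). Bayesian inference with projected densities. arXiv:2209.12481.

Fourdrinier, D., Marchand, É., Righi, A. and Strawderman, W. E. (2011). On improved predictive density estimation with parametric constraints. *Electron. J. Stat.* 5, 172–191.

Freyberger, J. and Kappenberg, J. (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

Girolimetto, D., Panagiotelis, A., Di Fonzo, T. and Li, H. (2025). Forecast reconciliation with non-linear constraints. arXiv:2510.21249.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102, 359–378.

Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* 67, 285–288.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Katz, M. W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.* 32, 136–142.

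Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* 101, 303–317.

Nespoli, L., Biswas, A., Rocchetta, R. and Medici, V. (2025). Nonlinear reconciliation: error reduction theorems. arXiv:2507.22500.

Panagiotelis, A., Gamakumara, P., Athanasopoulos, G. and Hyndman, R. J. (2023). Probabilistic forecast reconciliation: properties, evaluation and score optimisation. *European J. Oper. Res.* 306, 693–706.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39, 811–841.

Wickramasuriya, S. L. (2024). Probabilistic forecast reconciliation under the Gaussian framework. *J. Bus. Econom. Statist.* 42, 272–285.

## A Proofs

We first standardize the problem under Assumptions 1–3. Let $\theta^{[1]},\theta^{[2]}$ be conditionally independent posterior draws, and put
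$$
Y_i=\{(1+s)\Sigma\}^{-1/2}(\theta^{[i]}-\theta_0).
$$
Unconditionally, $Y_1$ and $Y_2$ are jointly Gaussian, each is $\mathcal N(0,I)$, and their cross-covariance is $\kappa I$ with $\kappa=1/(1+s)$. In these coordinates $T$ is the Euclidean projection onto a closed convex set $C\ni0$. We absorb the factor $\sqrt{1+s}$ into $\rho$. Write
$$
f(y)=\rho(|y|),\qquad g(y)=y-Ty,\qquad \Delta=R_\rho(\Pi)-R_\rho(\tilde\Pi).
$$
Then $\Delta=\tfrac12\mathbb EH(Y_1,Y_2)$, where
$$
H(y_1,y_2)=\sum_{i=1}^2\{f(y_i)-f(Ty_i)\}-\{f(y_1-y_2)-f(Ty_1-Ty_2)\}. \tag{3}
$$
We use the standard facts that $T$ is non-expansive, that $\langle g(y),z-Ty\rangle\le0$ for $z\in C$, and that $g$ is the gradient of $\tfrac12\operatorname{dist}(\cdot,C)^2$.

**Lemma 1.** *For each unit vector $\omega$ there is a finite positive measure $\nu_\omega$ on $[0,\infty)$ such that, for all $r>0$,*
$$
1-\frac{|T(r\omega)|^2}{r^2}=\nu_\omega([0,r)),\qquad \langle\omega,g(r\omega)\rangle=\frac12\int_{[0,r)}(2r-a)\,\mathrm d\nu_\omega(a).
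$$

*Proof* **(of Lemma 1).** The ratio $|T(r\omega)|/r$ is non-increasing in $r$. This is known from the analysis of projected gradient methods (Calamai and Moré, 1987), and we recall the argument. For $\lambda>1$, put $z=Ty$ and $z'=T(\lambda y)/\lambda$. Then
$$
\langle y-z,\lambda z'-z\rangle\le0,\qquad \langle y-z',z-\lambda z'\rangle\le0 .
$$
Adding gives $\langle z'-z,\lambda z'-z\rangle\le0$. By Cauchy–Schwarz, $(|z'|-|z|)(\lambda|z'|-|z|)\le0$, and so $|z'|\le|z|$.

It follows that $x(r)=1-|T(r\omega)|^2/r^2$ is continuous and non-decreasing on $(0,\infty)$, with values in $[0,1]$. Hence $x(r)=\nu_\omega([0,r))$ for a finite positive measure $\nu_\omega$.

Let $h(r)=\tfrac12|g(r\omega)|^2$, so that $h'(r)=\langle\omega,g(r\omega)\rangle$. Expanding $|r\omega-g(r\omega)|^2$ gives $r^2x=2rh'-2h$, that is, $x=2(h/r)'$. Since $h(r)\le r^2/2$, integration yields $h(r)=\tfrac r2\int_0^rx$. Therefore
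$$
2h'(r)=r\,x(r)+\int_0^rx(v)\,\mathrm dv=\int_{[0,r)}\{r+(r-a)\}\,\mathrm d\nu_\omega(a).\qquad\square
$$

**Lemma 2.** *Let $d\ge2$, and let $Y,W$ be jointly Gaussian, each $\mathcal N(0,I_d)$, with cross-covariance $I/2$. Let $\gamma$ be the angle between them. If $\chi:[0,\infty)\to[0,\infty)$ is non-decreasing with at most polynomial growth, then for every $a\ge0$,*
$$
\mathbb E\big[\chi(|W|)\,(2|Y|-a)\cos\gamma\;1(|Y|>a)\big]\le\mathbb E\big[\chi(|Y|)\,|Y|\;1(|Y|>a)\big]. \tag{4}
$$

*Proof* **(of Lemma 2).** *Step 1: reduction to $\chi\equiv1$.* Given $|Y|$ and $|W|$, the two directions have joint density proportional to $\exp(\tfrac23|Y||W|\cos\gamma)$. Hence $\mathbb E[\cos\gamma\mid|Y|,|W|]\ge0$. Also $\mathbb E[Y\mid W]=W/2$, so
$$
\mathbb E\big[2|Y|\cos\gamma\,\big|\,W\big]=|W|. \tag{5}
$$
These two facts show that
$$
N(b)=\mathbb E\big[(2|Y|-a)\cos\gamma\;1(|Y|>a)\,\big|\,|W|=b\big]
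$$
satisfies $0\le N(b)\le b$.

Put $J(b)=b\,1(b>a)-N(b)$. Then $J\le0$ on $[0,a]$ and $J\ge0$ on $(a,\infty)$. Since $|Y|$ and $|W|$ have the same law, the right side of (4) minus the left side equals
$$
\mathbb E[\chi(|W|)J(|W|)]\ \ge\ \chi(a)\,\mathbb EJ(|W|).
$$
It therefore suffices to treat $\chi\equiv1$.

Let $k=(d-1)/2$, let $p(r)\propto r^{2k}e^{-r^2/2}$ be the density of $|Y|$, and let $m(r)=\mathbb E[\cos\gamma\mid|Y|=r]$. We must show that
$$
K(a)=\int_a^\infty\{r-(2r-a)m(r)\}\,p(r)\,\mathrm dr\ \ge\ 0 .
$$
By (5), $K(0)=0$, and clearly $K(a)\to0$ as $a\to\infty$. Two differentiations give
$$
K''(a)/p(a)=a\,m'(a)+(a^2-2k)\{1-m(a)\}-1. \tag{6}
$$

*Step 2: a formula for $K''$.* Given $Y=a\omega$ with $|\omega|=1$, the vector $w=2W/\sqrt3$ is $\mathcal N(\mu\omega,I)$ with $\mu=a/\sqrt3$. Use the identity $|w|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-\tau^2|w|^2/2}\,\mathrm d\tau$, take the Gaussian expectation, and substitute $t=\tau/\sqrt{1+\tau^2}$. This gives
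$$
\begin{aligned}
m(a)&=\sqrt{2/\pi}\;\mu\int_0^\infty(1+\tau^2)^{-d/2-1}e^{-\mu^2\tau^2/\{2(1+\tau^2)\}}\,\mathrm d\tau\\
&=\sqrt{2/\pi}\;\mu\int_0^1(1-t^2)^k e^{-\mu^2t^2/2}\,\mathrm dt .
\end{aligned}
$$
Equivalently, $1-m(a)=\int_0^\infty F(v)q_a(v)\,\mathrm dv$, where
$$
F(v)=1-(1-v)_+^k,\qquad q_a(v)=\frac{a}{\sqrt{6\pi v}}\,e^{-a^2v/6}.
$$
The probability density $q_a$ satisfies $a\,\partial_aq_a=2\,\partial_v(vq_a)$ and $a^2q_a=-6\,\partial_vq_a-3q_a/v$. Since $k>0$, the function $F$ is absolutely continuous, and $F(v)=O(v)$ at zero. Integration by parts therefore gives
$$
a\,m'(a)=\int_0^\infty2vF'q_a\,\mathrm dv,\qquad a^2\{1-m(a)\}=\int_0^\infty(6F'-3F/v)\,q_a\,\mathrm dv .
$$
Substituting in (6), we obtain $K''(a)/p(a)=\int_0^\infty G(v)q_a(v)\,\mathrm dv$, where
$$
G(v)=\begin{cases}8k(1-v)^{k-1}-3F(v)/v-2k-1,&0<v<1,\\[2pt] -3/v-2k-1,&v>1.\end{cases}
$$

*Step 3: $G$ changes sign once.* Clearly $G<0$ on $(1,\infty)$.

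If $d=2$, then $k=1/2$ and $F$ is convex on $[0,1]$, so $F(v)/v\le F'(v)=k(1-v)^{k-1}$. Hence on $(0,1)$,
$$
G(v)\ge5k(1-v)^{k-1}-2k-1\ge3k-1>0 .
$$

If $d\ge3$, then $k\ge1$, and on $(0,1)$,
$$
\frac{G(v)}{(1-v)^{k-1}}=8k-3k\int_0^1\Big(\frac{1-tv}{1-v}\Big)^{k-1}\mathrm dt-\frac{2k+1}{(1-v)^{k-1}} .
$$
This is non-increasing in $v$ and tends to $3k-1>0$ as $v\to0$.

In both cases there is $v_0\in(0,1]$ such that $G\ge0$ to the left of $v_0$ and $G\le0$ to its right.

*Step 4: conclusion.* We use the variation-diminishing argument of Karlin (1968). Up to a positive factor depending on $a$, $K''(a)$ equals
$$
\int_0^\infty G(v)\,v^{-1/2}e^{-a^2(v-v_0)/6}\,\mathrm dv .
$$
By Step 3, this integral is non-decreasing in $a$. So there is $a_0\in[0,\infty]$ such that $K$ is concave to the left of $a_0$ and convex to its right. On the convex part, $K\ge0$ because $K(a)\to0$ at infinity. On the concave part, $K\ge0$ because its values or limits at both ends are non-negative. $\square$

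*Proof* **(of Theorem 1).** Since $s\le1$, we have $1/2\le\kappa<1$. Since $\rho$ is convex and increasing, $f$ is convex.

*The case $d\ge2$.* Write $W=Y_1-Y_2$ and $Y_1=r\omega$, where the length $r$ and the direction $\omega$ are independent. Convexity of $f$, followed by the symmetry between $Y_1$ and $Y_2$, gives
$$
\tfrac12\mathbb E\{f(W)-f(TY_1-TY_2)\}\le\tfrac12\mathbb E\langle\nabla f(W),g(Y_1)-g(Y_2)\rangle=\mathbb E\langle\nabla f(W),g(Y_1)\rangle. \tag{7}
$$

Given $Y_1$, we have $W=\tau w$ with $w\sim\mathcal N(\mu\omega,I)$, where
$$
\tau=\sqrt{1-\kappa^2},\qquad \mu=r\sqrt{(1-\kappa)/(1+\kappa)} .
$$
By symmetry about the axis $\omega$, $\mathbb E[\nabla f(W)\mid Y_1]=M_\kappa(r)\,\omega$, where
$$
M_\kappa(r)=\mathbb E\big[\rho'(\tau|w|)\,\langle\omega,w\rangle/|w|\big].
$$
This expectation is non-decreasing in $\mu$, because $f$ is convex. It is non-decreasing in $\tau$, because $\rho'$ is non-decreasing and $\mathbb E[\langle\omega,w\rangle\mid|w|]\ge0$. Both $\mu$ and $\tau$ decrease with $\kappa$, so $M_\kappa\le M_{1/2}$. By Lemma 1, $\langle\omega,g(r\omega)\rangle\ge0$, and the right side of (7) is at most
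$$
\tfrac12\,\mathbb E\int(2r-a)\,M_{1/2}(r)\,1(r>a)\,\mathrm d\nu_\omega(a).
$$

For the other part of (3), definition (1) and Lemma 1 give
$$
f(Y_1)-f(TY_1)=\delta_\rho(r,|TY_1|)+\tfrac12\int r\rho'(r)\,1(r>a)\,\mathrm d\nu_\omega(a).
$$
Subtracting, and integrating over $r$ first, we obtain
$$
\Delta\ \ge\ \mathbb E\,\delta_\rho(r,|TY_1|)+\tfrac12\,\mathbb E_\omega\int\mathbb E_r\big[\{r\rho'(r)-(2r-a)M_{1/2}(r)\}\,1(r>a)\big]\,\mathrm d\nu_\omega(a).
$$
When $\kappa=1/2$, the pair $(Y_1,W)$ has the law in Lemma 2, and $M_{1/2}(r)=\mathbb E[\rho'(|W|)\cos\gamma\mid|Y_1|=r]$. The inner expectation is therefore non-negative by Lemma 2 with $\chi=\rho'$. This proves (2).

If $C\ne\mathbb R^d$, then $Y_1\notin C$ with positive probability. On that event $|TY_1|^2\le r^2-|g(Y_1)|^2<r^2$. Strictness then follows from (1).

*The case $d=1$, $\kappa=1/2$.* Let $C$ have endpoints $-u_-$ and $u_+$, with $u_\pm\in[0,\infty]$. We may write $Y_i=Z_i-Z_0$, where $Z_0,Z_1,Z_2$ are independent $\mathcal N(0,1/2)$. Let $b\ge c>0$ be the two gaps between consecutive order statistics of the $Z_i$, and put $a=b+c$. By exchangeability and sign symmetry, given $(b,c)$ the set $\{Y_1,Y_2\}$ is uniform over the six pairs
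$$
\pm\{a,b\},\qquad\pm\{a,c\},\qquad\pm\{b,-c\}.
$$
For the last two pairs, bound the final bracket of (3) using $\rho(a)-\rho(a-v)\le\rho'(a)v$. The sum of $H$ over the six pairs is then at least $D(u_+)+D(u_-)$, where
$$
\begin{aligned}
D(u)={}&2\sum_{v=a,b,c}\{\rho(v)-\rho(v\wedge u)\}-\{\rho(c)-\rho(a\wedge u-b\wedge u)\}\\
&-\{\rho(b)-\rho(a\wedge u-c\wedge u)\}-\rho'(a)\{(b-u)_++(c-u)_+\}.
\end{aligned}
$$
The function $D$ is continuous and vanishes for $u\ge a$. We check the remaining three ranges.

* On $(b,a)$, $D'(u)=-2\rho'(u)+\rho'(u-b)+\rho'(u-c)\le0$. Hence $D\ge0$ on $[b,a]$.

* On $(c,b)$, we use convexity and $\rho'(u)\ge u\rho'(a)/a$ to get
$$
D'(u)=-4\rho'(u)+\rho'(u-c)+\rho'(a)\le\rho'(a)(1-3u/a).
$$
Since $u+b\ge a$, it follows that $D(u)\ge D(b)+\rho'(a)(b-u)\{3(u+b)/(2a)-1\}\ge0$.

* On $[0,c]$, we have $2u\le a$ and
$$
D(u)=2\rho(a)+\rho(b)+\rho(c)-6\rho(u)-\rho'(a)(a-2u).
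$$
By (1), $2\rho(a)-2\rho(2u)\ge\rho'(a)(a-2u)$. By convexity, $\rho(2u)\ge2\rho(u)$. Hence $D(u)\ge\rho(b)+\rho(c)-2\rho(u)\ge0$, strictly if $u<c$.

Thus $\Delta\ge0$. If one of $u_\pm$ is finite, it is smaller than $c$ with positive probability, and so $\Delta>0$.

*The case $d=1$, $\kappa>1/2$.* The derivative in $y_1$ of the final bracket of (3) is, almost everywhere,
$$
f'(y_1-y_2)-1(y_1\in C)\,f'(y_1-Ty_2).
$$
This is non-increasing in $y_2$. Indeed, over any interval of $y_2$, the decrease of $f'(y_1-Ty_2)$ equals the decrease of $f'(y_1-y_2)$ over the part of that interval in $C$. Hence $\partial_1\partial_2H$ is a non-negative measure.

The standard bivariate normal density satisfies $\partial_\kappa\varphi_\kappa=\partial_1\partial_2\varphi_\kappa$ (Plackett, 1954). Since $H$ grows at most quadratically, integration by parts shows that $\mathbb EH$ is non-decreasing in $\kappa$. The claim follows from the case $\kappa=1/2$. $\square$

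*Proof* **(of Theorem 2).** Suppose first that $\rho'(a)\ge\rho'(a/2)$ for all $a$. Then $\rho'(2^j)\ge\rho'(1)$ for all $j\ge0$. Since $\rho'(r)/r$ is non-increasing, $\rho'\ge\rho'(1)/2$ on $[1,\infty)$, and so $\rho(r)/r\not\to0$. This justifies the first sentence of the theorem.

For the main claim, move the bandwidth into the coordinates. After renaming $\sigma$ by a constant factor, $Y_i\sim\mathcal N(0,\sigma^2I)$ with correlation $1/2$. Take $C=\{y:\langle e,y\rangle\le a\}$ for a unit vector $e$. Put $\zeta=(\langle e,Y_1\rangle-a)_+$, so that as $\sigma\to0$,
$$
\mathbb E\zeta=\exp[-\{a^2+o(1)\}/(2\sigma^2)].
$$
For $0<\epsilon<a/8$, let $B=\{|Y_1-ae|<\epsilon,\ |Y_2-ae/2|<\epsilon\}$, and let $B'$ be the same event with the indices exchanged.

The joint density is proportional to $\exp[-\{|y_1|^2+\tfrac43|y_2-y_1/2|^2\}/(2\sigma^2)]$. On the set $\langle e,y_1\rangle\ge a$, the quadratic form in braces has its unique minimum $a^2$ at $(ae,ae/2)$. Hence, for some $\eta>0$ and all small $\sigma$,
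$$
\mathrm P(\{Y_1\notin C\}\setminus B)\le\exp\{-(a^2+\eta)/(2\sigma^2)\}.
$$
Now $H$ vanishes on $C\times C$ and grows at most quadratically. Hölder's inequality therefore shows that the contribution to $\mathbb EH$ from outside $B\cup B'$ is $o(\mathbb E\zeta)$. In the same way, $\mathbb E[\zeta1_B]\sim\mathbb E\zeta$.

On $B$ we have $TY_2=Y_2$ and $TY_1=Y_1-\zeta e$, so
$$
H=\int_0^\zeta\big\langle e,\nabla f(Y_1-ve)-\nabla f(Y_1-Y_2-ve)\big\rangle\,\mathrm dv .
$$
As $\epsilon\to0$, the integrand tends to $\rho'(a)-\rho'(a/2)$ uniformly on $B$. The disjoint event $B'$ contributes equally. Letting $\sigma\to0$ and then $\epsilon\to0$ gives $\Delta/\mathbb E\zeta\to\rho'(a)-\rho'(a/2)<0$. $\square$

*Proof* **(of Corollary 2).** Put $r=\|\theta-\theta_0\|$ and $t=\|T\theta-\theta_0\|$. When $s=1$, the vectors $Y_1-Y_2$ and $Y_1$ have the same law, so $R_1(\Pi)=\tfrac12\mathbb Er$. By (2) and Cauchy–Schwarz,
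$$
\Delta\ge\mathbb E\frac{(r-t)^2}{2r}\ge\frac{(\mathbb Er-\mathbb Et)^2}{2\,\mathbb Er}=(1-u)^2R_1(\Pi).\qquad\square
$$

*Proof* **(of Proposition 1).** We begin with an expansion. Let $U\sim\mathcal N(0,1)$ have density $\varphi$, let $Z$ be an independent Gaussian vector, and let $v$ be a Lipschitz function. We claim that, as $\epsilon\to0$,
$$
\mathbb E\sqrt{U^2+\epsilon^2v(U,Z)^2}=\mathbb E|U|+\varphi(0)\,\epsilon^2\log(1/\epsilon)\,\mathbb Ev(0,Z)^2+O(\epsilon^2). \tag{8}
$$
The derivative of the square root with respect to $v$ is at most $\epsilon^2|v|/|U|$ in absolute value. Replacing $v(U,Z)$ by $v(0,Z)$ therefore costs $O(\epsilon^2)$. Next, uniformly in $\eta>0$,
$$
\int_{\mathbb R}\big(\sqrt{x^2+\eta^2}-|x|\big)\varphi(x)\,\mathrm dx=\varphi(0)\,\eta^2\operatorname{arsinh}(1/\eta)+O(\eta^2).
$$
To see this, replace $\varphi(x)$ by $\varphi(0)1(|x|\le1)$, bound the error using $\sqrt{x^2+\eta^2}-|x|\le\eta^2/(2|x|)$, and integrate exactly. Taking $\eta=\epsilon|v(0,Z)|$ and averaging over $Z$ proves (8).

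Now let $\theta_0=0$, $\Sigma=\tfrac12\operatorname{diag}(1,\epsilon^2)$ and $\tilde\Theta=\{y:y_2\le\epsilon k(1-y_1)\}$, with $k>0$ fixed. The two posterior draws are $(U_i,\epsilon V_i)$, where $(U_1,U_2)$ and $(V_1,V_2)$ are independent standard normal pairs, each with correlation $1/2$. Their projections are
$$
\big(U_i,\ \epsilon\min\{V_i,k(1-U_i)\}\big)
$$
up to errors of order $\epsilon^2$ in $L^1$.

Apply (8) with $U=U_1$ to the distances from the truth. Apply it with $U=U_1-U_2$ to the distances between the draws, noting that $U_1-U_2$ is standard normal and independent of $\bar U=(U_1+U_2)/2$. With $L=k(1-\bar U)$, we obtain
$$
\frac{\Delta}{\varphi(0)\,\epsilon^2\log(1/\epsilon)}\to1-\mathbb E(V_1\wedge k)^2-\tfrac12\big\{1-\mathbb E(V_1\wedge L-V_2\wedge L)^2\big\}.
$$
As $k\to\infty$, the right side tends to $-\tfrac12\mathrm P(\bar U>1)<0$ by dominated convergence. It remains to choose $k$ large and then $\epsilon$ small. $\square$

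*Proof* **(of Theorem 3).** For two conditionally independent draws from $\Pi_n$, put $Y_{in}=(n\mathcal I/2)^{1/2}(\theta^{[i]}-\theta_0)$. By Assumption 4, $(Y_{1n},Y_{2n})$ converges in law to $(Y_1,Y_2)$ with $\kappa=1/2$. By Skorokhod representation and uniform integrability, the pairs can be coupled so that
$$
\epsilon_n=\|Y_{1n}-Y_1\|_{L^\beta}+\|Y_{2n}-Y_2\|_{L^\beta}\to0 .
$$

Let $T$ be the projection onto any closed convex $C\ni0$. By non-expansiveness, the $L^\beta$ norms of $TY_{1n}$ and $TY_{1n}-TY_{2n}$ differ from those of $TY_1$ and $TY_1-TY_2$ by at most $\epsilon_n$. All these norms are bounded uniformly in $C$ and $n$. Hence $(n/2)^{\beta/2}R_\beta(\tilde\Pi_n)$ differs by $o(1)$, uniformly in $\tilde\Theta$, from the standardized Gaussian risk for the set
$$
C_n=(n\mathcal I/2)^{1/2}(\tilde\Theta-\theta_0).
$$
The same holds for $\Pi_n$, whose rescaled risk has a positive limit. Theorem 1 now gives the first claim.

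If $\tilde\Theta$ is fixed, the sets $C_n$ increase. Their projections converge pointwise to the projection onto $C_\infty=\overline{\bigcup_nC_n}$, and the Gaussian risks converge by domination. If $\theta_0\in\partial\tilde\Theta$, a supporting hyperplane shows that $C_\infty\ne\mathbb R^d$. The strict part of Theorem 1 gives the second claim. $\square$

*Proof* **(of Proposition 2).** Parametrize the cone by $t\,(e+v\tan\phi)$, with $t>0$, $v\perp e$ and $|v|\le1$. Fix $X$ and put $x=\langle e,X\rangle$. By dominated convergence, as $\phi\to0$ the truncated posterior converges, with all moments, to the law of $te$, where $t$ has density proportional to
$$
t^{d-1}e^{-(t-x)^2/2},\qquad t>0 .
$$
The negative log-density has second derivative at least one, so the variance of $t$ is at most one (Brascamp and Lieb, 1976). For an independent copy $t'$, it follows that $\mathbb E[|t-t'|^\beta\mid X]\le2^{\beta/2}$.

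Integration by parts gives $\mathbb E[t(t-x)\mid X]=d$. The mean $\mu=\mathbb E[t\mid X]>0$ therefore satisfies $\mu^2+1\ge d+x\mu$, which implies $\mu\ge x/2+\sqrt{d-1}$. Averaging over $X$ and applying Jensen's inequality gives $\mathbb Et^\beta\ge(d-1)^{\beta/2}$.

Scores are non-negative, so Fatou's lemma yields
$$
\liminf_{\phi\to0}R_\beta(\Pi^{\rm tr})\ge(d-1)^{\beta/2}-2^{\beta/2-1}.
$$
Finally, $R_\beta(\Pi)=\tfrac12\mathbb E|\theta|^\beta\le\tfrac12(2d)^{\beta/2}$. Dividing gives the result. $\square$

*Proof* **(of Proposition 3).** Write $y=\langle e,y\rangle e+y_\perp$. For $y$ outside the cone with $y_\perp\ne0$,
$$
Ty=\big(\langle e,y\rangle\cos\phi+|y_\perp|\sin\phi\big)_+\Big(e\cos\phi+\frac{y_\perp}{|y_\perp|}\sin\phi\Big).
$$
In standardized coordinates, $\langle e,Y_i\rangle=O_P(1)$ and $|Y_{i\perp}|=\sqrt d+O_P(1)$. So $Y_i$ lies outside the cone with probability tending to one, and
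$$
TY_i=u\sqrt{(1-u^2)d}\;e+u^2Y_i+O_P(1).
$$
Consequently, in probability,
$$
\frac{|TY_1|}{\sqrt d}\to u,\qquad \frac{|Y_1-Y_2|^\beta}{d^{\beta/2}}\to\lambda,\qquad \frac{|TY_1-TY_2|^\beta}{d^{\beta/2}}\to\lambda u^{2\beta}.
$$
The bound $|TY_i|\le|Y_i|$ gives uniform integrability. After division by $d^{\beta/2}$, the standardized risks of $\tilde\Pi$ and $\Pi$ therefore converge to $u^\beta-\lambda u^{2\beta}/2$ and $1-\lambda/2$. Both claims follow. $\square$

*Proof* **(of Theorem 4).** Take $\theta_0=0$. Let $\theta$ be drawn from the flat-prior posterior given both $X$ and $X^*$. By Bayes' rule,
$$
\frac{\tilde p(X^*\mid X)}{p(X^*\mid X)}=\mathbb E\Big[\frac{\varphi_V(X^*-T\theta)}{\varphi_V(X^*-\theta)}\,\Big|\,X,X^*\Big].
$$
Jensen's inequality then gives
$$
\mathbb E\log\frac{\tilde p(X^*\mid X)}{p(X^*\mid X)}\ \ge\ \tfrac12\,\mathbb E\big[\|\theta\|_V^2-\|T\theta\|_V^2-2\langle X^*,\theta-T\theta\rangle_V\big].
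$$

Put $A=(\Sigma^{-1}+V^{-1})^{-1}$. Given $(X,X^*)$, the draw $\theta$ is normal with mean $A(\Sigma^{-1}X+V^{-1}X^*)$ and covariance $A$. Unconditionally, $\operatorname{var}(\theta)=2A$ and $\operatorname{cov}(X^*,\theta)=A$, so $\mathbb E[X^*\mid\theta]=\theta/2$. The lower bound therefore equals $\tfrac12\mathbb E\langle T\theta,\theta-T\theta\rangle_V$. This is non-negative because $\tilde\Theta$ is convex and contains $0$. $\square$
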